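# Inside points and continuous selections in a nonseparable Banach space, under the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable Banach space every nonempty closed convex set has an inside point, and every lower semicontinuous map on a metric space with nonempty values in Michael's class $\mathcal D$ has a continuous selection. We ask whether either property forces separability. Under Martin's Maximum both do, by a theorem of Todorcevic. Under the continuum hypothesis we construct a nonseparable Banach space which has both. Under the same hypothesis we show that they are strictly stronger than the absence of support sets, the property considered in Rolewicz's problem.

*Keywords:* Inside point; Michael's selection theorem; Quasi relative interior; Nonseparable Banach space; Continuum hypothesis

## 1. Introduction

A point of a closed convex set $C$ is an *inside point* if it lies in no proper closed face of $C$. Denote the set of these points by $I(C)$. Given a Banach space $\mathbb X$, Michael [13] introduced the class

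$$\mathcal D(\mathbb X)=\{C\subseteq\mathbb X: C\text{ is convex and }I(\operatorname{cl}C)\subseteq C\},$$

to which all closed convex sets and all convex sets with interior points belong. Castellani and Giuli [3] used this class to solve quasiequilibrium problems whose constraint maps need not have closed values. They also showed that inside points belong to the quasi relative interior $\operatorname{qri}(C)$ of Borwein and Lewis [1]. Their setting is a separable Banach space, and every such space has the following properties [13, Theorem 3.1‴ and Lemma 5.1].

- **(S)** Every lower semicontinuous map from a metric space to $\mathbb X$ with nonempty values in $\mathcal D(\mathbb X)$ has a continuous selection.
- **(I)** Every nonempty closed convex subset of $\mathbb X$ has an inside point.
- **(Q)** Every nonempty closed convex subset of $\mathbb X$ has nonempty quasi relative interior.

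Property (S) fails in some nonseparable spaces [13, Example 6.3]. Later versions of the selection theorem reach metric vector spaces, through the separability of compact sets [4], and certain nonmetrizable spaces [5]. A converse question does not seem to have been considered: *must a Banach space with property (S), or with property (I), be separable?*

For the weakest property, (Q), this is a problem of Rolewicz [15]. The sets which violate (Q) are called *support sets*; see [2,11]. Todorcevic [16] proved that under Martin's Maximum (MM) every nonseparable Banach space contains one. Nonseparable spaces without support sets were obtained by forcing in [10,12,16]. These examples control the faces cut out by continuous linear functionals. A proper closed face, however, need not lie in a proper supporting hyperplane [3, Example 2.3], so (Q) does not by itself provide inside points.

We prove that, under the continuum hypothesis (CH), there is a nonseparable Banach space with properties (S) and (I). Consequently the question above is undecidable in ZFC, provided that MM is consistent with ZFC. The domain in (S) is an arbitrary metric space, and the values may be unbounded and nonseparable. We make no claim for the larger class of perfectly normal domains allowed in [13].

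Section 2 shows that (S) implies (I) and describes two situations in which (I) forces separability. In Section 3 we construct the space and study the closed faces of its convex subsets. Section 4 contains the selection theorem and a comparison with Rolewicz's problem.

Let us fix the notation. All Banach spaces are real, $B(x,r)$ is an open ball, and $\omega_1$ is the set of countable ordinals. The space of null sequences in $\mathbb X$, with the supremum norm, is $c_0(\mathbb X)$. The support function of $A\subseteq\mathbb X$ is

$$\sigma_A(\mu)=\sup\{\langle\mu,x\rangle:x\in A\},\qquad \mu\in\mathbb X^*.$$

A convex subset $S$ of a convex set $C$ is a *face* if it contains the endpoints of every segment of $C$ whose relative interior it meets. We have $x\in\operatorname{qri}(C)$ exactly when $x\in C$ and every $\mu\in\mathbb X^*$ which attains its maximum over $C$ at $x$ is constant on $C$ [1, Proposition 2.8]. A map $F:T\rightrightarrows\mathbb X$ is *lower semicontinuous* if $F^{-1}(O)=\{t:F(t)\cap O\ne\emptyset\}$ is open whenever $O$ is open. This holds for $F$ if and only if it holds for $t\mapsto\operatorname{cl}F(t)$.

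## 2. Inside points in nonseparable Banach spaces

We first record the series used by Michael in [13, Section 5].

**Lemma 2.1.** *Let $(x_n)_{n\ge1}$ be a sequence in a closed convex subset $C$ of a Banach space. Then*

$$p=x_1+\sum_{n=1}^\infty2^{-n}\frac{x_n-x_1}{1+\|x_n-x_1\|}\tag{1}$$

*belongs to $C$, and every face of $C$ containing $p$ contains all the $x_n$.*

**Proof.** Put $\lambda_n=(1+\|x_n-x_1\|)^{-1}$ and $u_n=\lambda_nx_n+(1-\lambda_n)x_1$. The sequence $(u_n)$ is bounded in $C$ and $p=\sum_n2^{-n}u_n$. Since $C$ is closed, $p\in C$ and $p=2^{-n}u_n+(1-2^{-n})v_n$ for some $v_n\in C$. A face containing $p$ therefore contains $u_n$. As $\lambda_n>0$, it contains $x_n$. □

The next result shows that (S) implies (I).

**Theorem 2.1.** *If $\mathbb X$ fails (I), then some lower semicontinuous map $F:[0,1]\rightrightarrows\mathbb X$ with nonempty values in $\mathcal D(\mathbb X)$ has no continuous selection.*

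**Proof.** Let $C$ be nonempty, closed and convex with $I(C)=\emptyset$. By Lemma 2.1, each separable subset of $C$ lies in a proper closed face. Hence we can choose recursively points $x_\alpha\in C$ and proper closed faces $S_\alpha$ of $C$, for $\alpha<\omega_1$, such that

$$\{x_\beta:\beta\le\alpha\}\subseteq S_\alpha\quad\text{and}\quad x_{\alpha+1}\notin S_\alpha.$$

Let $D$ be the closed convex hull of all the $x_\alpha$. A separable subset of $D$ lies in the closed convex hull of countably many of them, and thus in some $S_\alpha$. Each $S_\alpha\cap D$ is a proper closed face of $D$. It follows that $I(D)=\emptyset$, so every dense convex subset of $D$ belongs to $\mathcal D(\mathbb X)$.

The set $D\setminus S_\alpha$ is convex because $S_\alpha$ is a face. It is dense in $D$ because it contains $(1-\lambda)y+\lambda x_{\alpha+1}$ for all $y\in D$ and $\lambda\in(0,1]$. Take distinct points $t_\alpha\in[0,1]$, put $F(t_\alpha)=D\setminus S_\alpha$, and put $F(t)=D$ elsewhere. All values have the same closure, so $F$ is lower semicontinuous. A continuous selection $\varphi$ would have separable range, contained in some $S_\alpha$. This contradicts $\varphi(t_\alpha)\in F(t_\alpha)$. □

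Since $I(C)\subseteq\operatorname{qri}(C)$ [3, Theorem 2.2], we obtain

$$\mathbb X\text{ is separable}\ \Longrightarrow\ \text{(S)}\ \Longrightarrow\ \text{(I)}\ \Longrightarrow\ \text{(Q)}.\tag{2}$$

The following result of [16] allows these implications to be reversed under MM.

**Theorem 2.2** (Todorcevic). *Assume MM. Every nonseparable Banach space has a biorthogonal system $(x_\alpha,x_\alpha^*)_{\alpha<\omega_1}$.*

Indeed, let $C$ be the closed convex hull of the $x_\alpha$. Each $x_\alpha^*$ is nonnegative and nonconstant on $C$, and each point of $C$ is annihilated by all but countably many $x_\alpha^*$. Thus $\operatorname{qri}(C)=\emptyset$, as is well known.

For spaces of null sequences, (I) forces separability without any additional axiom.

**Theorem 2.3.** *The space $c_0(\mathbb X)$ has property (I) if and only if $\mathbb X$ is separable.*

**Proof.** Sufficiency follows from (2). Let $\mathbb X$ be nonseparable. A Banach space whose dual is not weak\* separable contains a support set [11, Theorem 1], and $\mathbb X$ embeds in $c_0(\mathbb X)$. We may therefore assume that a sequence $(x_n^*)$ in the dual unit ball separates the points of $\mathbb X$.

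Let $h=(h_n)$ be a continuous map of the Cantor set onto $[-1,1]^{\mathbb N}$, and let $\mathcal A=\{E_1,E_2,\dots\}$ be the algebra of clopen subsets of the Cantor set. Consider the set $P$ of pairs of finitely additive functions $\mu:\mathcal A\to[0,1]$ and $m:\mathcal A\to\mathbb X$ such that

$$\|m(E)\|\le\mu(E)\quad\text{and}\quad\langle x_n^*,m(E)\rangle=\int_Eh_n\,d\mu,\qquad\forall E\in\mathcal A,\ \forall n.\tag{3}$$

Here $\mu$ is identified with its unique extension to a Borel measure. The injective affine map

$$(\mu,m)\mapsto\big((2^{-k}\mu(E_k))_k,\ (2^{-k}m(E_k))_k\big)$$

identifies $P$ with a convex subset of $c_0\times c_0(\mathbb X)$, a space which embeds isomorphically in $c_0(\mathbb X)$. Each $h_n$ is a uniform limit of $\mathcal A$-simple functions. Hence the conditions defining $P$ pass to pointwise limits on $\mathcal A$, and $P$ is closed.

For a closed separable subspace $\mathbb Y\subseteq\mathbb X$, let $P_{\mathbb Y}$ consist of the pairs in $P$ with $m(\mathcal A)\subseteq\mathbb Y$. These closed convex sets cover $P$. It suffices to prove that they are proper faces.

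Take $x\notin\mathbb Y$ with $\|x\|\le1$, and choose $t$ with $h_n(t)=\langle x_n^*,x\rangle$ for all $n$. If $\mu$ is the Dirac measure at $t$ and $m(E)=\mu(E)x$, then $(\mu,m)\in P\setminus P_{\mathbb Y}$. In particular $P\neq\emptyset$.

Now suppose that $(\mu,m)\in P_{\mathbb Y}$ equals $\lambda(\mu_1,m_1)+(1-\lambda)(\mu_2,m_2)$, with both pairs in $P$ and $0<\lambda<1$. Then $\mu_1\le\mu/\lambda$, so $\mu_1$ has a bounded density $\phi$ with respect to $\mu$. By (3), the assignment $1_E\mapsto m(E)$ extends to a bounded operator $R:L_1(\mu)\to\mathbb Y$ satisfying $\langle x_n^*,R\psi\rangle=\int\psi h_n\,d\mu$. Consequently

$$\langle x_n^*,m_1(E)\rangle=\int_E\phi h_n\,d\mu=\langle x_n^*,R(\phi1_E)\rangle,\qquad\forall n.$$

Hence $m_1(E)=R(\phi1_E)\in\mathbb Y$. The same argument applies to $m_2$. □

## 3. A space of odd functions

Throughout this section we assume CH. We first build a locally compact space by the method of the Kunen line [9]. Its finite powers are treated as in Kunen's example of a nonseparable Banach space without uncountable biorthogonal systems (see [14]). The difference is that our space has two sheets, and limits are allowed to pass from one to the other.

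Let $\Omega=\omega_1\times\{-1,1\}$ and $\Omega_\beta=\{(\alpha,s)\in\Omega:\alpha<\beta\}$. For $p=(\alpha,s)$ write $-p=(\alpha,-s)$.

**Lemma 3.1.** *There is a Hausdorff topology on $\Omega$ with the following properties.*

(i) *Each $p=(\alpha,s)$ has a decreasing neighborhood base $(V_n(p))_{n\ge0}$ of compact open subsets of $\Omega_{\alpha+1}$. Moreover $V_n(-p)=-V_n(p)$, and this set is disjoint from $V_n(p)$.*

(ii) *Let $G\subseteq\Omega^k$ be uncountable, and suppose that no ordinal occurs more than once among all the entries of all the members of $G$. Then there is $(p_1,\dots,p_k)\in G$ such that $(-p_1,p_2,\dots,p_k)\in\operatorname{cl}G$.*

**Proof.** Fix distinct binary sequences $r_\alpha$, $\alpha<\omega_1$. For $p=(\alpha,s)$ and $n\ge0$, the *cylinder* $O_n(p)$ consists of all $(\xi,s')\in\Omega$ such that $r_\xi$ and $r_\alpha$ have the same first $n$ digits. For fixed $n$, the cylinders form a finite partition of $\Omega$ into sets invariant under $q\mapsto-q$. Also $\bigcap_nO_n(p)=\{p,-p\}$. By CH, list as $(D_\gamma)_{\gamma<\omega_1}$ all the nonempty countable sets contained in some finite power $\Omega^k$.

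We define sets $V(p)$ by recursion, always putting

$$V(-p)=-V(p),\qquad V_n(p)=V(p)\cap O_n(p).$$

Suppose that this has been done on $\Omega_\beta$, and let $b=(\beta,1)$. Consider the sets

$$\pm\pi_i\big(D_\gamma\cap(W_1\times\dots\times W_k)\big),$$

where $\gamma<\beta$, $D_\gamma\subseteq\Omega_\beta^k$, $\pi_i$ is a coordinate projection, and each $W_l$ is either a cylinder or a set $V_n(q)$ with $q\in\Omega_\beta$. Let $\mathcal E_\beta$ be the family of those which meet $O_n(b)$ for every $n$. It is countable and invariant under $E\mapsto-E$.

If $\mathcal E_\beta$ is empty, put $V(b)=\{b\}$. Otherwise list its members as $E_0,E_1,\dots$, each occurring infinitely often. Starting from $n_0=0$, choose $q_j\in E_j\cap O_{n_j}(b)$ and then $n_{j+1}>n_j$ with $q_j\notin O_{n_{j+1}}(b)$. Set

$$V(b)=\{b\}\cup\bigcup_{j\ge0}V_{n_{j+1}}(q_j).\tag{4}$$

The $j$-th piece of this union lies in $O_{n_j}(b)\setminus O_{n_{j+1}}(b)$. These differences are pairwise disjoint and invariant under $q\mapsto-q$. Induction on $\alpha$ now gives, for $p=(\alpha,s)$,

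- $p\in V(p)\subseteq\Omega_\alpha\cup\{p\}$ and $V(p)\cap V(-p)=\emptyset$;
- if $q\in V(p)$, then $V_n(q)\subseteq V(p)$ for some $n$.

Thus the sets $V_n(p)$ are open neighborhood bases for a topology in which cylinders are clopen and $p\mapsto-p$ is a homeomorphism. Cylinders separate points with different ordinals, while $V(p)$ and $V(-p)$ separate $p$ from $-p$. So the topology is Hausdorff. Each neighborhood of $b$ contains all but finitely many pieces in (4). By induction, $V(b)$ and its closed subsets $V_n(b)$ are compact. This proves (i). Moreover $q_j\to b$, and the symmetry of $\mathcal E_\beta$ yields

$$(\beta,1),\ (\beta,-1)\in\operatorname{cl}E,\qquad\forall E\in\mathcal E_\beta.\tag{5}$$

For (ii), choose a countable set $D_\gamma\subseteq G$ which meets every product of cylinders that meets $G$. Take $\beta>\gamma$ with $D_\gamma\subseteq\Omega_\beta^k$. Only countably many members of $G$ have an entry in $\Omega_\beta$. Hence there is $(p_1,\dots,p_k)\in G$ whose ordinals $\alpha_1,\dots,\alpha_k$ are all at least $\beta$. These ordinals are distinct. Put $p_1'=-p_1$ and $p_i'=p_i$ for $i>1$.

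For $0\le j\le k$, let $B_n^j\subseteq\Omega^k$ be the product whose $i$-th factor is $V_n(p_i')$ if $\alpha_i$ is among the $j$ smallest of these ordinals, and $O_n(p_i')=O_n(p_i)$ otherwise. We prove by induction on $j$ that $D_\gamma$ meets $B_n^j$ for every $n$.

For $j=0$ this follows from the choice of $D_\gamma$. Assume it for $j-1$, let $\alpha_i$ be the $j$-th smallest ordinal, and fix $n$. Since $B_m^{j-1}\subseteq B_n^{j-1}$ for $m\ge n$, the set $E=\pi_i(D_\gamma\cap B_n^{j-1})$ meets every $O_m(p_i)$. Therefore $E\in\mathcal E_{\alpha_i}$. By (5), $E$ meets $V_n(p_i')$, that is, $D_\gamma$ meets $B_n^j$.

The case $j=k$ gives $(p_1',\dots,p_k')\in\operatorname{cl}G$. □

Let $\mathbb X_\Omega$ be the Banach space of continuous functions $x:\Omega\to\mathbb R$ which vanish at infinity and satisfy $x(-p)=-x(p)$, with the supremum norm. We abbreviate $x(\alpha,1)$ to $x(\alpha)$. For $\delta<\omega_1$ put

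$$|x|_\delta=\sup_{\alpha\ge\delta}|x(\alpha)|,\qquad\mathbb X_\delta=\{x\in\mathbb X_\Omega:|x|_\delta=0\}.$$

**Lemma 3.2.**

(i) *The space $\mathbb X_\Omega$ is nonseparable, and it is the union of the separable subspaces $\mathbb X_\delta$. If $\delta=\sup_j\delta_j$, then $\bigcup_j\mathbb X_{\delta_j}$ is dense in $\mathbb X_\delta$.*

(ii) *The pairing $\langle\mu,x\rangle=\sum_\alpha\mu_\alpha x(\alpha)$ identifies $\mathbb X_\Omega^*$ isometrically with $\ell_1(\omega_1)$. A functional $\mu$ vanishes on $\mathbb X_\delta$ if and only if $\mu_\alpha=0$ for all $\alpha<\delta$.*

**Proof.** Put $e_{\alpha,n}=1_{V_n(\alpha,1)}-1_{V_n(\alpha,-1)}\in\mathbb X_{\alpha+1}$. For $\alpha<\beta$ we have $\|e_{\alpha,0}-e_{\beta,0}\|\ge1$, so $\mathbb X_\Omega$ is nonseparable. Compact subsets of $\Omega$ are countable, hence every $x$ lies in some $\mathbb X_\delta$. The open set $\Omega_\delta$ is locally compact and second countable, and $\mathbb X_\delta$ embeds in the separable space $C_0(\Omega_\delta)$. If $x\in\mathbb X_\delta$ and $\varepsilon>0$, the compact set $\{|x|\ge\varepsilon\}$ lies in some $\Omega_{\delta_j}$. Then $\operatorname{sign}(x)\max\{|x|-\varepsilon,0\}$ belongs to $\mathbb X_{\delta_j}$ and is within $\varepsilon$ of $x$.

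Every finite Radon measure on $\Omega$ is concentrated on a countable set. By the Hahn–Banach and Riesz theorems, every functional is therefore given by some $\mu\in\ell_1(\omega_1)$. Dominated convergence gives $\langle\mu,e_{\alpha,n}\rangle\to\mu_\alpha$ as $n\to\infty$, which proves the statement about $\mathbb X_\delta$. For a nonempty finite set $J\subseteq\omega_1$ and large $n$, every sum $\sum_{\alpha\in J}\pm e_{\alpha,n}$ has norm one. Hence the norm of the functional is $\sum_\alpha|\mu_\alpha|$. □

For the comparison at the end of the paper we also need $c_0(\mathbb X_\Omega)$. Its elements can be regarded as odd continuous functions from $\Omega$ to $c_0$. By Lemma 3.2, its functionals are the absolutely summable families $\mu=(\mu_\alpha)_{\alpha<\omega_1}$ with entries in $\ell_1$, acting by $\sum_\alpha\langle\mu_\alpha,x(\alpha)\rangle$.

Let $\Theta_\delta$ be the set of all $\theta\in[-1,1]^{\omega_1}$ with $\theta_\alpha=1$ for $\alpha<\delta$. In either dual space, write $\theta\mu=(\theta_\alpha\mu_\alpha)_\alpha$.

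**Definition 3.1.** A subset $A$ of $\mathbb X_\Omega$ or of $c_0(\mathbb X_\Omega)$ is *balanced beyond $\delta$* if $\sigma_A(\theta\mu)\le\sigma_A(\mu)$ for every functional $\mu$ and every $\theta\in\Theta_\delta$.

This property is preserved by increasing $\delta$ and, for fixed $\delta$, by taking unions.

**Lemma 3.3.** *Every subset of $\mathbb X_\Omega$ or of $c_0(\mathbb X_\Omega)$ is balanced beyond some $\delta<\omega_1$.*

**Proof.** Every set is a countable union of bounded sets, so we may assume that $A$ is nonempty and bounded. Fix a countable dense symmetric set containing $0$ in $\mathbb R$ or in $\ell_1$, respectively. Call $\mu$ *simple* if it has finite support and its entries lie in this set. Let $R_\xi$ reverse the sign of the entry with index $\xi$. We claim that, for some $\delta<\omega_1$,

$$\sigma_A(R_\xi\mu)\le\sigma_A(\mu)\qquad\text{for all simple }\mu\text{ and all }\xi\ge\delta.\tag{6}$$

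Otherwise, for uncountably many $\xi$ there are a simple $\mu^\xi$ and a rational $\rho_\xi$ with

$$\sigma_A(\mu^\xi)<\rho_\xi<\sigma_A(R_\xi\mu^\xi).$$

In particular $\xi\in\operatorname{supp}\mu^\xi$. By the $\Delta$-system lemma, we can pass to uncountably many $\xi$ such that any two of the supports intersect in the same finite set $J$. After a further uncountable refinement we may assume that:

- $\rho_\xi=\rho$ and the restriction $\nu$ of $\mu^\xi$ to $J$ do not depend on $\xi$;
- $\operatorname{supp}\mu^\xi\setminus J$ consists of $k$ distinct ordinals $\alpha_1^\xi=\xi,\alpha_2^\xi,\dots,\alpha_k^\xi$, where $k$ and the corresponding entries $c_1,\dots,c_k$ do not depend on $\xi$.

Apply Lemma 3.1(ii) to the set $G$ of tuples $((\alpha_1^\xi,1),\dots,(\alpha_k^\xi,1))$, and let $\zeta$ be the index of the tuple that it provides. For every $x\in A$, the continuous function

$$(p_1,\dots,p_k)\mapsto\langle\nu,x\rangle+\sum_{i=1}^k\langle c_i,x(p_i)\rangle$$

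is less than $\rho$ on $G$, and so at most $\rho$ on $\operatorname{cl}G$. Since $x$ is odd, we get $\langle R_\zeta\mu^\zeta,x\rangle\le\rho$. Thus $\sigma_A(R_\zeta\mu^\zeta)\le\rho$, a contradiction. This proves (6).

Let $\mu$ be simple and $\theta\in\Theta_\delta$. Then $\theta\mu$ is a convex combination of functionals obtained from $\mu$ by finitely many reversals $R_\xi$ with $\xi\ge\delta$. By (6) and the convexity of $\sigma_A$, we have $\sigma_A(\theta\mu)\le\sigma_A(\mu)$. The inequality extends to all $\mu$, because simple functionals are dense and $\sigma_A$ is Lipschitz. □

Lemma 3.3 concerns functionals, and so it gives only approximate relations between the points of a convex set. To control faces we need exact ones. We obtain them by iterating the following step.

**Lemma 3.4.** *Let $C\subseteq\mathbb X_\Omega$ be convex and balanced beyond $\delta$. For $i=1,2$, let $z_i\in C$, $\theta^i\in\Theta_\delta$ and $\rho_i\ge0$ satisfy*

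$$|\theta^i_\alpha z_i(\alpha)-z_i(\alpha)|\le\rho_i\quad\text{and}\quad\theta^1_\alpha z_1(\alpha)+\theta^2_\alpha z_2(\alpha)=0,\qquad\forall\alpha\ge\delta.\tag{7}$$

*Then for every $\eta>0$ there are $w_1,w_2\in C$ with $\|w_i-z_i\|\le\rho_i+\eta$ and $|w_1+w_2|_\delta\le\eta$.*

**Proof.** It suffices to show that the origin of $\mathbb X_\Omega^3$ is in the closure of the convex set

$$M=\{(w_1-z_1-b_1,\ w_2-z_2-b_2,\ w_1+w_2-v):w_i\in C,\ \|b_i\|\le\rho_i,\ v\in\mathbb X_\delta\}.$$

If not, some functional $(\mu^1,\mu^2,\nu)$ has negative supremum on $M$. Then $\nu$ vanishes on $\mathbb X_\delta$, so $\nu_\alpha=0$ for $\alpha<\delta$. The supremum equals

$$\sum_{i=1}^2\big[\sigma_C(\mu^i+\nu)-\langle\mu^i,z_i\rangle+\rho_i\|\mu^i\|\big].$$

As $C$ is balanced beyond $\delta$, we have $\sigma_C(\mu^i+\nu)\ge\langle\theta^i(\mu^i+\nu),z_i\rangle$. The supremum is therefore at least

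$$\sum_{i=1}^2\big[\langle\theta^i\mu^i-\mu^i,z_i\rangle+\rho_i\|\mu^i\|\big]+\sum_{\alpha\ge\delta}\nu_\alpha\big(\theta^1_\alpha z_1(\alpha)+\theta^2_\alpha z_2(\alpha)\big).$$

By (7) and Lemma 3.2(ii), both brackets are nonnegative and the last sum is zero. This is a contradiction. □

**Theorem 3.1.** *Let $C\subseteq\mathbb X_\Omega$ be nonempty, closed, convex and balanced beyond $\delta$. Then $C\cap\mathbb X_\delta$ is nonempty and is contained in no proper closed face of $C$.*

**Proof.** Fix $y\in C$ and $\varepsilon>0$, and put $\eta_n=2^{-n}\varepsilon$. Apply Lemma 3.4 with $z_1=z_2=y$, $\theta^1\equiv1$, $\theta^2_\alpha=-1$ for $\alpha\ge\delta$, $\rho_1=0$ and $\rho_2=2\|y\|$. We get $u_0,v_0\in C$ such that

$$\|u_0-y\|\le\varepsilon,\qquad|u_0+v_0|_\delta\le\eta_0.$$

Suppose that $u_n,v_n\in C$ satisfy $|u_n+v_n|_\delta\le\eta_n$. Any two real numbers $a,b$ can be multiplied by factors in $[0,1]$ so that their sum becomes zero and each changes by at most $|a+b|$. Indeed, if $ab\ge0$, replace both by zero. If $ab<0$, reduce the larger modulus to the smaller one.

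Doing this with $a=u_n(\alpha)$ and $b=v_n(\alpha)$ for each $\alpha\ge\delta$ gives (7) for $z_1=u_n$, $z_2=v_n$ and $\rho_1=\rho_2=\eta_n$. Lemma 3.4 provides $u_{n+1},v_{n+1}\in C$ with

$$\max\{\|u_{n+1}-u_n\|,\|v_{n+1}-v_n\|\}\le\eta_n+\eta_{n+1},\qquad|u_{n+1}+v_{n+1}|_\delta\le\eta_{n+1}.$$

The two sequences converge to points $u,v\in C$ with $\|u-y\|\le4\varepsilon$ and $|u+v|_\delta=0$. Hence $(u+v)/2\in C\cap\mathbb X_\delta$, and every face containing $C\cap\mathbb X_\delta$ contains $u$. Since $y$ and $\varepsilon$ are arbitrary, such a face is dense in $C$. □

This already gives (I) for $\mathbb X_\Omega$: choose $\delta$ by Lemma 3.3 and apply (1) to a dense sequence in $C\cap\mathbb X_\delta$.

## 4. The selection result

To choose inside points continuously we use two classical facts. The first is that every metric space has a base which is a countable union of discrete families [7, Theorem 4.4.3]. Here a family is *discrete* if each point has a neighborhood meeting at most one of its members. The second is the selection theorem for closed values [13, Theorem 3.2″], which does not require separability.

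**Theorem 4.1** (Michael). *A lower semicontinuous map from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.*

The next lemma adapts [13, Lemma 5.2], with moving points in place of a fixed dense sequence.

**Lemma 4.1.** *Let $\Phi:T\rightrightarrows\mathbb X$ satisfy the assumptions of Theorem 4.1, and let $\mathcal H$ be a nonempty countable family of continuous maps from $T$ to $\mathbb X$. There are continuous selections $g_1,g_2,\dots$ of $\Phi$ such that*

$$\Phi(t)\cap\operatorname{cl}\{h(t):h\in\mathcal H\}\subseteq\operatorname{cl}\{g_n(t):n\ge1\},\qquad\forall t\in T.$$

**Proof.** Fix $h\in\mathcal H$ and $k\ge1$. The map $\Gamma(t)=\Phi(t)\cap B(h(t),1/k)$ is lower semicontinuous. So $\{t:\Gamma(t)\ne\emptyset\}$ is open, and it is the union of a sequence of closed sets $Z_l$. Put $\Psi_l(t)=\operatorname{cl}\Gamma(t)$ for $t\in Z_l$, and $\Psi_l(t)=\Phi(t)$ otherwise. For every open $O\subseteq\mathbb X$, the set

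$$\Psi_l^{-1}(O)=\Gamma^{-1}(O)\cup\big(\Phi^{-1}(O)\setminus Z_l\big)$$

is open. By Theorem 4.1, $\Psi_l$ has a continuous selection $g_{h,k,l}$, which is also a selection of $\Phi$.

If $y\in\Phi(t)$ and $\|y-h(t)\|<1/k$, then $t\in Z_l$ for some $l$, and $\|g_{h,k,l}(t)-y\|\le2/k$. Thus the countable family of all $g_{h,k,l}$ has the required property. □

**Theorem 4.2.** *Assume CH. Let $T$ be a metric space and let $F:T\rightrightarrows\mathbb X_\Omega$ be lower semicontinuous with nonempty convex values. Then there is a continuous map $\varphi:T\to\mathbb X_\Omega$ such that*

$$\varphi(t)\in I(\operatorname{cl}F(t)),\qquad\forall t\in T.$$

*In particular, the nonseparable Banach space $\mathbb X_\Omega$ has properties (S) and (I).*

**Proof.** Put $\Phi(t)=\operatorname{cl}F(t)$, and take a base $\mathcal B=\bigcup_{i\ge1}\mathcal B_i$ of $T$ with each $\mathcal B_i$ discrete. For $U\in\mathcal B$ and $k\ge1$ define

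$$A_{U,k}=\{y\in\mathbb X_\Omega:\operatorname{dist}(y,\Phi(s))<1/k\ \text{ for all }s\in U\}.$$

By Lemma 3.3 there is $\delta_U<\omega_1$ such that $A_{U,k}$ is balanced beyond $\delta_U$ for every $k$. Each $t\in T$ belongs to countably many members of $\mathcal B$, so

$$\delta(t)=\sup\{\delta_U:t\in U\in\mathcal B\}<\omega_1.$$

We first show that $\Phi(t)$ is balanced beyond $\delta(t)$. Fix $\mu\in\mathbb X_\Omega^*$, $\theta\in\Theta_{\delta(t)}$, $y\in\Phi(t)$ and $k\ge1$. By lower semicontinuity, there is $U\in\mathcal B$ with $t\in U$ and $y\in A_{U,k}$. Every point of $A_{U,k}$ is within $1/k$ of $\Phi(t)$. Hence

$$\langle\theta\mu,y\rangle\le\sigma_{A_{U,k}}(\theta\mu)\le\sigma_{A_{U,k}}(\mu)\le\sigma_{\Phi(t)}(\mu)+\|\mu\|/k.$$

Letting $k\to\infty$ and taking the supremum over $y$ proves the assertion.

Next we find countably many selections which approximate every point of $\Phi(t)\cap\mathbb X_{\delta(t)}$. For each $U\in\mathcal B$ choose a dense sequence $(y_{U,j})_j$ in $\mathbb X_{\delta_U}$. With the convention $\operatorname{dist}(t,\emptyset)=1$, put

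$$h_{i,j,k}(t)=\sum_{U\in\mathcal B_i}\min\{1,k\operatorname{dist}(t,T\setminus U)\}\,y_{U,j}.$$

These maps are continuous because $\mathcal B_i$ is discrete. If $t\in U\in\mathcal B_i$, then $h_{i,j,k}(t)=y_{U,j}$ for large $k$. By Lemma 3.2(i), the closure of the set of all $h_{i,j,k}(t)$ contains $\mathbb X_{\delta(t)}$. Lemma 4.1 gives continuous selections $g_n$ of $\Phi$ with

$$\Phi(t)\cap\mathbb X_{\delta(t)}\subseteq\operatorname{cl}\{g_n(t):n\ge1\},\qquad\forall t\in T.\tag{8}$$

Finally, define

$$\varphi(t)=g_1(t)+\sum_{n=1}^\infty2^{-n}\frac{g_n(t)-g_1(t)}{1+\|g_n(t)-g_1(t)\|}.$$

The series converges uniformly, so $\varphi$ is continuous. By Lemma 2.1, $\varphi(t)\in\Phi(t)$, and a closed face $S$ of $\Phi(t)$ containing $\varphi(t)$ contains every $g_n(t)$. By (8) it contains $\Phi(t)\cap\mathbb X_{\delta(t)}$, and Theorem 3.1 gives $S=\Phi(t)$. Thus $\varphi(t)\in I(\Phi(t))$.

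If the values of $F$ belong to $\mathcal D(\mathbb X_\Omega)$, then $\varphi$ is a selection of $F$. This proves (S), and (I) follows from (2). □

Together with Theorem 2.2, this answers the question of the introduction.

**Corollary 4.1.** *Each of the statements "every Banach space with property (S) is separable" and "every Banach space with property (I) is separable" is false under CH and true under MM. If ZFC + MM is consistent, both are independent of ZFC.*

The consistency of MM follows from that of a supercompact cardinal [8]. No large cardinal is involved in the counterexample.

It remains to compare Theorem 4.2 with the work on Rolewicz's problem. By (2), $\mathbb X_\Omega$ has no support set. As a by-product, CH suffices for a counterexample to that problem, which was asked in [6]. The next theorem shows that the absence of support sets, which is the conclusion reached in [10,12,16], would not be enough for (I) or (S).

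**Theorem 4.3.** *Assume CH. The space $c_0(\mathbb X_\Omega)$ has property (Q), but neither (I) nor (S).*

**Proof.** The negative assertions follow from Theorems 2.3 and 2.1. Let $C\subseteq c_0(\mathbb X_\Omega)$ be nonempty, closed and convex. After a translation we may assume that $0\in C$. By Lemma 3.3, $C$ is balanced beyond some $\delta_0$. Put $C_k=C\cap B(0,k)$ for $k\ge1$. For $\gamma<\omega_1$, let $N_\gamma$ be the norm separable space of functionals $\mu$ with $\mu_\alpha=0$ for all $\alpha\ge\gamma$.

Given $\delta_n$, choose a countable set $D_n\subseteq C$ such that $\sigma_{D_n\cap C_k}=\sigma_{C_k}$ on $N_{\delta_n}$ for every $k$. This is possible because these support functions are Lipschitz, so that it suffices to treat a countable dense subset of $N_{\delta_n}$. Then choose $\delta_{n+1}>\delta_n$ with $D_n\subseteq c_0(\mathbb X_{\delta_{n+1}})$. Put $\delta=\sup_n\delta_n$ and $D=\bigcup_nD_n$. We have $D\subseteq c_0(\mathbb X_\delta)$ and, since $\bigcup_nN_{\delta_n}$ is dense in $N_\delta$,

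$$\sigma_{D\cap C_k}=\sigma_{C_k}\quad\text{on }N_\delta,\qquad\forall k.\tag{9}$$

Let $p\in C$ be given by (1) for an enumeration of $D$. Suppose that $\mu$ attains its maximum $c$ over $C$ at $p$. Its maximizers form a face, so $\mu=c$ on $D$ by Lemma 2.1. Write $\mu=\mu'+\mu''$, where $\mu'\in N_\delta$ and $\mu''_\alpha=0$ for $\alpha<\delta$. Then $\mu'=c$ on $D$, and (9) applied to $\pm\mu'$ gives $\mu'=c$ on $C$. Hence $\sigma_C(\mu'')\le0$. Since $C$ is balanced beyond $\delta$, also $\sigma_C(-\mu'')\le0$. Thus $\mu$ is constant on $C$, and $p\in\operatorname{qri}(C)$. □

Both $\mathbb X_\Omega$ and $c_0(\mathbb X_\Omega)$ satisfy Lemma 3.3. The step which distinguishes them is in the proof of Theorem 3.1. Two real numbers with a small sum can be made opposite by shrinking each of them slightly, whereas two vectors in general cannot.
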